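# A Folk Theorem for Costly Black-Box Simulation with Cheap Talk

Claude

*Autonomous unpublished manuscript*

**Abstract.** An AI agent can be tested before anyone relies on it, but tests are costly, reveal only samples of its behaviour, and can be skipped. Which outcomes can such tests sustain? Kovařík, Sauerberg, Hammond and Conitzer showed that if the agent can randomise unpredictably, then even paying to learn its exact mixed strategy creates no trust in the basic trust game. We show that paying for samples can achieve much more, provided that the agent reads a payoff-irrelevant input and attaches a cheap-talk message to its action.

Our main result assumes that the input at deployment is public, random, and drawn after testing. As the cost of a run tends to zero, the Nash equilibrium outcomes converge to the set of *all* outcomes in which the simulator best-responds and the simulated player gets at least his minmax value. This holds in every finite two-player game where the simulator has rational payoffs and no dominant action, and the other player's Stackelberg value exceeds his minmax value. As long as the simulator best-responds and cannot predict the agent's coins, no other form of simulation achieves more. If the simulator instead chooses the deployment input herself, sufficiently cheap runs still improve both players' payoffs in every generalised trust game.

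## 1 Introduction

Unlike a human partner, an AI agent can be copied and tried out before the real interaction. This suggests that simulation could replace contracts or reputation as a basis for trust. Whether it can is a strategic question, because the agent's designer anticipates the test and the simulator only runs tests that are worth their cost.

Kovařík, Oesterheld and Conitzer [1] gave a positive answer for a broad class of trust games, assuming that simulation predicts the agent's realised action. Kovařík, Sauerberg, Hammond and Conitzer [2] then allowed the agent private randomness, so that simulation reveals only its mixed strategy. The positive result broke down, even in the simplest trust game. They recovered it in several special classes of games, and left simulation by repeated stochastic samples as a direction for future work.

Sampling is the usual way of testing AI agents. Since it reveals even less than the mixed strategy, one might expect it to sustain even less cooperation. We show that for agents which take inputs and produce messages, it can sustain essentially everything that the players' basic incentives permit.

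### 1.1 Illustrative Example

**The trust game.** Bob builds a robot to act for him in the following game TG, taken from [2]. Alice chooses the row.

| | Cooperate (C) | Defect (D) |
|---|---|---|
| Trust (T) | 20, 20 | −100, 100 |
| Walk Out (WO) | 0, 0 | 0, 0 |

**Two obstacles.** If Alice can pay to learn the robot's defection probability, Bob raises it to at least $1/6$. Trusting is then worth nothing to her, so she does not pay. Alice could instead run spot checks and walk out after any defection. But if this deters all defection, the checks teach her nothing and she skips them.

**Giving Alice something to learn.** Suppose that the interaction takes place in a random, payoff-irrelevant context, which both players see at deployment. Bob builds a robot that defects in about 5% of contexts, selected by a secret key. He splits the key into 13 shares and the contexts into 13 blocks. The robot's messages in two suitably paired contexts of a block reveal that block's share.

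Alice wants the key, because it tells her when to walk out. She therefore makes 26 runs. Every pair in a block is equally useful to her, so she is willing to choose the pairs at random. Once she has the key, she can check the 26 observed actions against it for free.

We prove that no robot, however it randomises its actions and messages, gains by cheating this test. For any cost $c<5/26$ per run, this gives an exact equilibrium with payoffs close to $(19-26c,\,19)$.

### 1.2 Outline and Contributions

Section 2 fixes notation. Section 3 defines black-box simulation and bounds what any form of simulation can achieve.

Section 4 shows that black-box simulation attains this bound as its cost vanishes, under the conditions in the abstract (Thm. 4.2). For a fixed target outcome, the number of runs does not grow as the cost falls. In trust games it is optimal up to a constant factor (Prop. 4.3). The result survives if the robot has bounded evidence of being deployed, or if each run shows only one path of play (Prop. 4.4).

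Section 5 turns to welfare. For games with rational payoffs, we characterise when black-box simulation helps both players, and show that it does so whenever the simulation of [1] or [2] does (Cor. 5.1). Reading the whole robot remains useless in TG (Prop. 5.2). Finally, we remove the random context and obtain a positive result for every generalised trust game (Thm. 5.3).

Sections 6 and 7 discuss related work and limitations. Proofs that are only sketched in the text are given in full in the appendix.

## 2 Background

Let $\mathcal G=(S_1,S_2,u)$ be a finite game between Alice (player 1) and Bob (player 2). For $y\in\Delta(S_2)$ and $\pi\in\Delta(S_1)$, write
$$V(y)=\max_a u_1(a,y),\qquad w(\pi)=\max_b u_2(\pi,b).$$
The **minmax values** are $v_1=\min_y V(y)$ and $v_2=\min_\pi w(\pi)$. An action of Alice is **dominant** if it is a best response to every $b\in S_2$. Bob's **temptation** is
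$$\tau=\max_{a,b,b'}\big(u_2(a,b)-u_2(a,b')\big).$$

An **outcome** is a distribution $\rho\in\Delta(S_1\times S_2)$, with marginals $\rho_1,\rho_2$. Distances between outcomes are in total variation. An outcome is **obedient** if each $a\in\operatorname{supp}\rho_1$ is a best response to $\rho(\cdot\mid a)$, that is, if
$$\sum_b\rho(a,b)\big(u_1(a,b)-u_1(a',b)\big)\ge0\qquad\text{for all }a,a'.$$
No such condition is imposed on Bob. The largest value of $u_2$ over obedient outcomes is Bob's **Stackelberg value** (cf. [3]).

The **information value** of an outcome is
$$\gamma(\rho)=u_1(\rho)-V(\rho_2).$$
This is what Alice loses if she knows only Bob's marginal. The function $\gamma$ is concave, and it is non-negative on obedient outcomes.

Following [1, 2], $\mathcal G$ is a **generalised trust game** if every equilibrium in which Bob first commits to a pure action gives both players strictly more than every Nash equilibrium (NE) of $\mathcal G$. A form of simulation **introduces Pareto-improving NE** if, for all sufficiently small positive costs, it admits an NE that gives both players strictly more than every NE of $\mathcal G$.

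## 3 Black-Box Simulation

### 3.1 Definition of the Simulation Game

A **robot** is a measurable map
$$r:[0,1)\to\Delta(\{0,1\}^*\times S_2).$$
On an input $\theta$ it produces an **answer**, which consists of a message and an action. It uses fresh private randomness each time and has no memory between runs.

**Definition 3.1 (Black-box simulation).** For a cost $c>0$, the game $\mathcal G^c_{\rm bb}$ proceeds as follows.

1. Bob privately chooses a robot $r$, possibly at random.
2. Alice makes as many **runs** as she likes. In each, she chooses an input $\theta$ and sees a fresh sample from $r(\theta)$. She may adapt and randomise, but must stop almost surely against every robot.
3. A **live input** $\theta^*$ is drawn uniformly and shown to Alice, who chooses $a\in S_1$. Bob's action $b$ comes from a fresh sample of $r(\theta^*)$, which she does not see.

If Alice made $N$ runs, the payoffs are $u_1(a,b)-cN$ and $u_2(a,b)$. The outcome is the law of $(a,b)$.

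Alice cannot commit to a test or to her reaction, and there are no transfers.

We will also ask whether her reaction to a failed test is rational. Suppose that Bob mixes over finitely many robots, and call a transcript of runs **impossible** if none of them can produce it. An equilibrium has **credible threats** if there is a robot $r^\circ$ such that

- $r^\circ$ gives every answer positive probability on every input, and
- Alice's play after every impossible transcript is optimal against $r^\circ$.

These are the beliefs that Bayes' rule gives her if Bob deploys $r^\circ$ by mistake with vanishing probability.

### 3.2 Basic Properties

Define the polytope
$$\mathcal P=\{\rho:\ \rho\text{ is obedient and }u_2(\rho)\ge v_2\}.$$

**Lemma 3.2 (Limits of simulation).** *Consider an equilibrium of any model of simulation in which Alice's action is optimal given her information. Its outcome is obedient. If Bob can also make his action a draw from any fixed mixed strategy, independent of everything Alice observes, then the outcome lies in $\mathcal P$. In particular, every equilibrium outcome of $\mathcal G^c_{\rm bb}$ lies in $\mathcal P$.*

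*Proof.* Whenever Alice plays $a$, it is a best response to her posterior about $b$. It is therefore a best response to the average of these posteriors, which is $\rho(\cdot\mid a)$. Under the second hypothesis, Bob can guarantee $v_2$ by the minimax theorem. ∎

## 4 A Folk Theorem

### 4.1 Characterising the Equilibrium Outcomes

**Theorem 4.1 (Implementing an obedient outcome).** *Let $\rho$ be an obedient outcome with rational probabilities, and let $\pi\in\Delta(S_1)$ satisfy $w(\pi)<u_2(\rho)$. Suppose that an integer $k\ge3$ and the cost $c$ satisfy*
$$k>\frac{3\tau}{u_2(\rho)-w(\pi)},\qquad 0<c<\frac{\gamma(\rho)}{2k}.$$
*Then for every $\varepsilon>0$, the game $\mathcal G^c_{\rm bb}$ has an NE in which Bob mixes over finitely many robots, Alice makes exactly $2k$ runs, and the outcome is within $\varepsilon$ of $\rho$. If $\pi$ is a best response to some fully mixed strategy, the equilibrium can be chosen to have credible threats.*

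*Proof sketch.* The construction has three parts.

First, a secret polynomial $g=g_0+\dots+g_{k-1}$ determines which action Alice should take on each input. The share $g_i$ is revealed by a pair of runs in the $i$-th block of inputs. Missing a share costs her about $\gamma(\rho)$, so she visits every block.

Second, each block reports the value of the next block's share at a point that Alice chooses. A robot that varies its shares to excuse its actions is then likely to be caught. For every robot, the probability of passing the test and misbehaving at deployment is at most $3/k$ times the probability of failing it. Failure is punished by $\pi$.

Third, the action in each run of a pair is masked by a random number that only the other run reports. Alice can thus verify the actions she has tested, while actions elsewhere remain as unpredictable as $\rho$ requires. The full proof is in Appendix B. ∎

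**Theorem 4.2 (Folk theorem for black-box simulation).** *Suppose that Alice has rational payoffs and no dominant action, and that Bob's Stackelberg value exceeds $v_2$. Then the set of NE outcomes of $\mathcal G^c_{\rm bb}$ converges to $\mathcal P$ as $c\to0$. More precisely:*

1. *For every $c>0$, every NE outcome lies in $\mathcal P$.*
2. *For every $\varepsilon>0$ there are $N$ and $c_0>0$ such that, whenever $c<c_0$, each $\rho\in\mathcal P$ is within $\varepsilon$ of the outcome of an NE with at most $N$ runs.*

*Proof.* Part 1 is Lemma 3.2. For part 2, call an obedient outcome *strict* if $\gamma>0$ and $u_2>v_2$.

Let $\rho^S$ be an obedient outcome with $u_2(\rho^S)>v_2$. Let $\rho^\circ$ draw $b$ uniformly and pair it with a best response. Since no action is dominant, $\gamma(\rho^\circ)>0$. For $\rho\in\mathcal P$ and small $\delta>0$, the outcome
$$(1-\delta-\delta^2)\rho+\delta\rho^S+\delta^2\rho^\circ$$
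is strict, by concavity of $\gamma$ and linearity of $u_2$.

The obedient outcomes form a rational polytope, and strictness is an open condition within it. Hence strict rational outcomes are dense in $\mathcal P$. By compactness, finitely many of them form an $\varepsilon/2$-net. Apply Theorem 4.1 to each, with accuracy $\varepsilon/2$ and with $\pi$ satisfying $w(\pi)=v_2$. ∎

The total cost of simulation in these equilibria vanishes with $c$. So for any non-negatively weighted sum of payoffs, the best limiting equilibrium value is given by a linear program with $|S_1||S_2|$ variables. In particular, Bob can approach his full mixed-commitment Stackelberg value.

The two strategic hypotheses only exclude games in which simulation cannot improve on the NE for both players. If Alice has a dominant action, she never pays for a run. If Bob's Stackelberg value equals $v_2$, no obedient outcome gives him more than an NE does.

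### 4.2 The Number of Runs

Consider a trust game in which Bob gets $1$ from $(\mathrm T,\mathrm C)$, $1+\tau$ from $(\mathrm T,\mathrm D)$, and $0$ from $\mathrm{WO}$. For large $\tau$, Theorem 4.1 approaches full cooperation with about $6\tau$ runs. The next result shows that about $\tau$ are necessary.

**Proposition 4.3 (Lower bound on testing).** *In this game, an NE with outcome $\rho$ in which Alice makes at most $N$ runs satisfies $N\,u_2(\rho)\ge\tau\,\rho(\mathrm T,\mathrm C)$.*

*Proof.* Let Bob modify his robot so that each of its actions is independently replaced by D with probability $\delta$. With probability $(1-\delta)^N$, no replacement occurs in the first $N$ runs, and Alice acts as before. Bob's payoffs are non-negative, so equilibrium requires
$$(1-\delta)^N\big(u_2(\rho)+\delta\tau\rho(\mathrm T,\mathrm C)\big)\le u_2(\rho).$$
Equality holds at $\delta=0$, and differentiating there gives the claim. ∎

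### 4.3 Imperfect Simulations

We now weaken the simulator in two ways.

**The robot may suspect that it is deployed.** It additionally receives a private cue from a finite set. The cue is drawn independently from $\nu$ in each simulated run and from $\nu'$ at deployment, where $\nu'\le\Lambda\nu$ for a finite $\Lambda$.

**A run may reveal only part of the action.** There are $L$ functions on $S_2$, called *probes*, which together distinguish all actions. In each run Alice chooses a probe $o$, which the robot does not see. She observes the message and $o(b)$.

The second case covers the normal forms of finite dynamic games with private information, if the message is sent before play begins. A probe fixes Alice's strategy and the chance moves, and returns the path of play. Strategies of Bob that no probe distinguishes can be identified.

**Proposition 4.4 (Robustness).** *With these two changes, Theorem 4.1 holds with $\tau$ replaced by $\Lambda L\tau$, and Theorem 4.2 holds unchanged.*

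The proof is at the end of Appendix B.

## 5 Consequences for Welfare

### 5.1 When Simulation Helps

**Corollary 5.1 (Characterising Pareto improvements).** *Suppose that Alice's payoffs are rational. Black-box simulation introduces Pareto-improving NE if and only if*

1. *Alice has no dominant action, and*
2. *some obedient outcome gives both players strictly more than every NE of $\mathcal G$.*

*The improving equilibria can be chosen to have credible threats. Both conditions hold whenever pure-strategy simulation [1] or mixed-strategy simulation [2] introduces Pareto-improving NE.*

*Proof.* Both conditions are necessary in all three models. With a dominant action Alice never simulates, so the outcome is a mixture of NE of $\mathcal G$. Condition 2 follows from Lemma 3.2.

Conversely, suppose that both hold. Every NE gives Bob at least $v_2$, so the hypotheses of Theorem 4.2 are met. The set of NE is compact, so by the density argument in that proof we may take the outcome $\rho$ in condition 2 to be strict and rational.

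Every finite game has a perfect equilibrium, which is an NE whose strategies are best responses to fully mixed strategies [4]. Let $\pi$ be Alice's strategy in one. Then $w(\pi)$ is an NE payoff of Bob, so $w(\pi)<u_2(\rho)$. Apply Theorem 4.1 with small $\varepsilon$ and $c$. ∎

### 5.2 Drawbacks of Seeing the Whole Robot

Inputs and messages do not rescue mixed-strategy simulation. The argument of [2, Section 1.1] applies at each input.

**Proposition 5.2 (White-box access creates no trust).** *In TG, replace the runs by the option of paying $c>0$ to learn the entire robot, after which Alice best-responds and breaks ties in Bob's favour. Then Alice walks out with probability one in every NE.*

*Proof.* Let $p$ be the probability that Alice pays. Let $z(\theta)$ be the probability that she does not pay and trusts at input $\theta$. Defecting with probability $\delta$ at $\theta$ gives Bob
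$$\big(p\,\mathbf 1[\delta\le1/6]+z(\theta)\big)(20+80\delta).$$
If $p>0$, this is strictly increasing on $[0,1/6]$. Every optimal robot then has $\delta\ge1/6$ almost everywhere, so paying gives Alice $-c$, a contradiction. Hence $p=0$. Every optimal robot now defects almost everywhere on $\{z>0\}$, which forces $z=0$ almost everywhere. ∎

### 5.3 Trust without a Random Input

Theorem 4.2 uses the fact that Alice does not know the live input while she tests. Trust does not depend on this. In the **prompted** variant of $\mathcal G^c_{\rm bb}$, Alice chooses $\theta^*$ herself. There is no outside randomness, and she can sample the very mixed strategy that she will face.

**Theorem 5.3 (Trust from prompts).** *Let $a^*$ be a best response to $b^*\in S_2$. Suppose that $u_1(a^*,b^*)>v_1$ and that $u_2(a^*,b^*)>w(\pi)$ for some $\pi\in\Delta(S_1)$. Let $k\ge3$ be an integer with*
$$k>\frac{6\tau}{u_2(a^*,b^*)-w(\pi)}.$$
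*For all sufficiently small $c>0$, the prompted game has an NE in which Alice makes $k$ runs and $(a^*,b^*)$ is played with certainty. Its threats can be made credible if $\pi$ is a best response to a fully mixed strategy.*

*In particular, prompted simulation introduces Pareto-improving NE with credible threats in every generalised trust game.*

*Proof sketch.* The robot plays $b^*$ on half of its inputs. On the others it uses a fully mixed strategy that is worse for Alice. Observing actions can never prove that an input is safe, but collecting all $k$ shares of the key can. For small $c$ she collects them and picks a random safe input. The full proof is in Appendix C. ∎

Here the robot's unpredictable randomness, which destroys trust in [2], is what gives Alice a reason to finish her test.

## 6 Related Work

The closest papers are [1] and [2]. The first proves that predicting the realised action helps in generalised trust games, under a tie-breaking condition. Theorem 5.3 reaches this conclusion without predicting the robot's coins, at the price of allowing prompts and messages. The second gives positive results for partial trust, coordination and privacy. Its trust-and-coordination equilibrium already has Bob randomise so that Alice has something to learn, and we build on this idea. We know of no earlier folk theorem for costly simulation of an agent that can randomise privately.

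Bagwell [5] and Várdy [6] study pure commitments that are observed with noise or at a cost. For mixed commitments, Korzhyk, Conitzer and Parr [7] fix the probability of observation, and Muthukumar and Sahai [8] fix the number of samples. In our model, how much to observe and what to infer are both determined in equilibrium. The obedience constraints are those of Conitzer and Korzhyk [3], who assume commitment outright.

Folk theorems for program games [9, 10] let programs inspect or simulate one another for free, and both players are bound by their programs. The construction in [10] also uses shared randomness. Chen, Ghersengorin and Petersen [11] and Kovařík et al. [12] study how tests screen and discipline an AI that may be misaligned, including one that receives evidence of being tested. There the AI's type is drawn from a given prior, whereas our robot is designed by an opponent.

That a successful deterrent removes the reason to check is known as the verifier's dilemma [13]. Existing remedies plant items that the checker must find or is paid to find [14, 15]. In repeated games, monitors can be required to report random actions [16]. Alice faces neither payments nor reporting duties, so her incentive has to come from her own decision in $\mathcal G$.

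Our cryptographic ingredients are classical: secret sharing [17], check values on shares [18], and jointly controlled lotteries [19]. Treating separate runs as parties that cannot communicate comes from multi-prover proofs [20]. Hiding information from a verifier who makes few queries is the idea behind zero-knowledge PCPs [21]. What equilibrium adds is that the test must be an exact best response for the verifier, and honesty an exact best response for the prover.

## 7 Conclusion

With inputs and cheap talk, inexpensive black-box tests can supply the full power of commitment. Under the hypotheses of Theorem 4.2, the only constraints left in the limit are Alice's obedience and Bob's individual rationality.

These are existence results, and the equilibria of the base game remain. Our tests also require exact consistency, so they do not cover honest robots that occasionally err. Beyond handling such errors, two characterisations remain open: the full set of outcomes under credible threats, and the full set when Alice knows the live input while testing.

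## A The Testing Lemma

Throughout the appendix, $k\ge3$, $q\ge16k^2$ is a prime, and $\mathbb F$ is the field with $q$ elements. Let $R$ be the set of polynomials over $\mathbb F$ of degree less than $4k$. Block indices $i$ lie in $\mathbb Z_k$.

Both constructions use a test of the following form. Alice obtains independent random **records** $Z=(Z_i)_{i\in\mathbb Z_k}$. The record $Z_i$ determines a uniformly distributed point $x_i\in\mathbb F$, a reported share $\hat g_i\in R$, and a check value $\kappa_i\in\mathbb F$. These three may depend on one another arbitrarily. Put $\hat g=\sum_i\hat g_i$.

Given predicates $\mathrm{ok}_i(\text{record},\text{polynomial})$, Alice **accepts** if the following hold for every $i$:

- *Link check $i$:* $\ \kappa_{i-1}=\hat g_i(x_{i-1})$.
- *Local check $i$:* $\ \mathrm{ok}_i(Z_i,\hat g)$.

Let $p$ be the probability that she rejects.

**Lemma A.1.** *Let $Z_i'$ have the same law as $Z_i$, and suppose that the pairs $(Z_i,Z_i')$ are independent across $i$. Let $B_i$ be the event that $Z$ is accepted but $\mathrm{ok}_i(Z_i',\hat g)$ is false. Then*
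$$\sum_i\Pr(B_i)\le3p.$$

*Proof.* Let $Z^i$ be $Z$ with $Z_i$ replaced by $Z_i'$. It has the same law as $Z$. Let $\hat g_i'$ be the share reported in $Z_i'$. We split $B_i$ into three cases and show that each contributes at most $p$ to the sum.

*Case 1: $\hat g_i'=\hat g_i$.* The sum of the shares is unchanged, so local check $i$ is the only local check that fails in $Z^i$. The probability of this is the probability that local check $i$ is the only one failing in $Z$. These events for $Z$ are disjoint as $i$ varies, and each implies rejection.

*Case 2: $\hat g_i'(x_{i-1})\ne\hat g_i(x_{i-1})$.* Link $i$ fails in $Z^i$. Only links $i$ and $i+1$ involve record $i$, so the set of failing links in $Z^i$ is $\{i\}$ or $\{i,i+1\}$. Since $k\ge3$, this set determines $i$. The corresponding events for $Z$ are again disjoint, and each implies rejection.

*Case 3: $\hat g_i'\ne\hat g_i$, but they agree at $x_{i-1}$.* Put $d_i=\Pr(\hat g_i'\ne\hat g_i)$ and $\eta=4k/q\le1/(4k)$. The point $x_{i-1}$ is uniform and independent of $(Z_i,Z_i')$, and distinct members of $R$ agree at fewer than $4k$ points. So this case has probability at most $\eta d_i$.

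By the same reasoning, the two shares differ at $x_{i-1}$ with probability at least $(1-\eta)d_i$. When they do, link $i$ fails in $Z$ or in $Z^i$. Hence $(1-\eta)d_i\le2p$, which gives $d_i\le4p$. The total contribution of this case is at most $4k\eta p\le p$. ∎

## B Proofs for Section 4 (Folk Theorem)

### B.1 Proof of Theorem 4.1

**Parameters.** For $a\in\operatorname{supp}\rho_1$, let $y_a=\rho(\cdot\mid a)$. By rationality, there are an integer $d$ and a map $\beta$ such that $\beta(a,t)$ has law $y_a$ when $t$ is uniform in $\mathbb Z_d$. Choose $\alpha:\mathbb F\to\operatorname{supp}\rho_1$ that takes each value $a$ with frequency within $1/q$ of $\rho_1(a)$.

Let $\rho^q$ be the law of $\big(\alpha(s),\beta(\alpha(s),t)\big)$ for uniform $(s,t)$. It is obedient and tends to $\rho$ as $q\to\infty$.

Fix a best response $\mathrm{br}(b)$ to each $b$. Let $\tilde\rho$ be the law of $(\mathrm{br}(b),b)$ when $b\sim\rho^q_2$. Define
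$$\rho^*=\Big(1-\frac1q\Big)\rho^q+\frac1q\,\tilde\rho,\qquad U=u_1(\rho^q),\qquad D=u_1(\tilde\rho)-U\ge0,\qquad\Gamma=\gamma(\rho^q).$$
Take $q$ so large that $\rho^*$ is within $\varepsilon$ of $\rho$ and
$$u_2(\rho^*)-w(\pi)\ge\frac{3\tau}k,\qquad\frac D{kq}\le\frac c2,\qquad\Gamma-\frac{4k}q(D+\Gamma)\ge2kc.\tag{1}$$
This is possible because the hypotheses are strict inequalities and $D$ is bounded.

**Inputs.** Divide $[0,1)$ into equal intervals labelled by
$$(i,x,j,s,t)\in\mathbb Z_k\times\mathbb F\times\{0,1\}\times\mathbb F\times\mathbb Z_d.$$
We call $i$ the **block**, $(i,x)$ the **cell**, and $(i,x,j)$ the **half** of an input.

**Bob's strategy.** A **key** consists of:

- shares $g_i\in R$, whose sum we denote by $g$;
- for every cell, polynomials $f_{i,x,0},f_{i,x,1}\in R$ with $f_{i,x,0}+f_{i,x,1}=g_i$;
- for every half, a pad $h_{i,x,j}\in\mathbb Z_d$.

Bob chooses a key uniformly. On an input labelled $(i,x,j,s,t)$, his robot plays
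$$\beta\big(\alpha(s+g(x)),\ t+h_{i,x,j}\big).$$
Its message contains $f_{i,x,j}$ and the *other* half's pad $h_{i,x,1-j}$. If $j=0$, it also contains the check value $g_{i+1}(x)$.

**Alice's strategy.** Independently for each block $i$, Alice draws $x_i$ uniformly and runs the robot on a uniform input in each half of the cell $(i,x_i)$. These two runs form $Z_i$.

Let $\hat g_i$ be the sum of the two reported polynomials, $\kappa_i$ the reported check value, and $\hat h_{i,j}$ the pad reported in half $1-j$. The fields of an ill-formed message are read as zero.

The predicate $\mathrm{ok}_i(Z_i,\hat g)$ says that both messages are well formed and that, for $j=0,1$, the run labelled $(i,x_i,j,s_j,t_j)$ returned the action
$$\beta\big(\alpha(s_j+\hat g(x_i)),\ t_j+\hat h_{i,j}\big).$$

If the test of Appendix A rejects, Alice plays $\pi$. If it accepts and the live label is $(i,x,j,s,t)$, she plays
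$$\begin{cases}\alpha(s+\hat g(x))&\text{if }x\ne x_i,\\[2pt] \mathrm{br}\Big(\beta\big(\alpha(s+\hat g(x)),\,t+\hat h_{i,j}\big)\Big)&\text{if }x=x_i.\end{cases}$$

Every keyed robot is accepted with certainty and yields the outcome $\rho^*$. Bob thus receives $u_2(\rho^*)$, and Alice receives
$$U+D/q-2kc.\tag{2}$$

**Claim B.1.** *No robot gives Bob more than $u_2(\rho^*)$.*

*Proof.* Fix any robot. Alice's records are then independent.

For each block $i$, imagine an extra run on a uniform input of that block, labelled $(i,x',j',s',t')$. Complete it to a record $Z_i'$ by adding a *companion* run in the half $(i,x',1-j')$. If $x'=x_i$, the companion is Alice's own run in that half. Otherwise it is a fresh run on a uniform input of that half.

Conditional on $(x_i,x',j')$, the two runs in $Z_i'$ are independent runs on uniform inputs of the two halves of $(i,x')$. Hence $Z_i'$ has the same law as $Z_i$. The pairs $(Z_i,Z_i')$ are independent across blocks. We may take the live run to be the extra run of an independent uniform block $I$.

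Let $h'$ be the pad reported by the live run's companion. Define the *reference action*
$$\bar b=\beta\big(\alpha(s'+\hat g(x')),\ t'+h'\big).$$
Conditional on $Z$, $I$, $x'$, $j'$ and the companion, the pair $(s',t')$ is uniform.

Suppose that $Z$ is accepted. If $x'\ne x_I$, Alice's action and $\bar b$ have joint law $\rho^q$. If $x'=x_I$, she plays $\mathrm{br}(\bar b)$, and their joint law is $\tilde\rho$. The latter case has probability $1/q$ given $Z$. So, conditional on acceptance, $(a,\bar b)$ has law $\rho^*$.

If $Z$ is accepted and the live action $b$ differs from $\bar b$, then $B_I$ occurs. Lemma A.1 gives
$$\Pr(\text{accept and }b\ne\bar b)\le3p/k.\tag{3}$$

After rejection, Alice's action is an independent draw from $\pi$, so Bob expects at most $w(\pi)$. His total payoff is therefore at most
$$p\,w(\pi)+(1-p)\,u_2(\rho^*)+\frac{3\tau p}k,$$
which is at most $u_2(\rho^*)$ by (1). ∎

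**Claim B.2.** *No strategy gives Alice more than (2).*

*Proof.* We may fix her coins. After each run in a cell $(i,x)$, additionally tell her both pads of that cell and all the values $g_l(x)$, $l\in\mathbb Z_k$. The robot's answer is determined by this information, the input, and $f_{i,x,j}$.

Condition on her final transcript, including the extra information, and let $N$ be its number of runs. Her choices are functions of earlier observations, so the key is uniform among those that agree with the revealed values. In particular, the pads of unvisited cells are uniform and independent of all the polynomials.

Call a block *opened* if she has run both halves of one of its cells. We bound her expected base-game payoff when the live input is uniform in a given cell $(i,x)$.

(a) *In any cell, she gets at most $U+D$.* For every key, the robot's action in the cell has law $\rho_2^q$. The value $U+D$ is what she would get by observing that action.

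(b) *In an unvisited cell, she gets at most $U$.* Even given $g$ and the live input, the action has law $y_{\alpha(s+g(x))}$. By obedience, $\alpha(s+g(x))$ is a best response. Averaging over $s$ gives $U$.

(c) *Suppose that $N<4k$, that some block $l$ is unopened, and that no run used the point $x$. Then she gets at most $U-\Gamma$.*

To prove (c), choose $e\in R$ that vanishes at all points used in her runs and has $e(x)=1$. In each cell of block $l$, fix a half that she has not run. For $\lambda\in\mathbb F$, add $\lambda e$ to $g_l$ and to the polynomial $f$ of each of these halves. This permutes the keys consistent with the transcript and shifts $g(x)$ by $\lambda$.

Hence $g(x)$ is uniform. The relevant pad is also uniform and independent of it. Given the live input, the robot's action thus has law $\rho_2^q$, and Alice gets at most $V(\rho_2^q)=U-\Gamma$.

There are $kq$ equally likely cells, and at least one of the following cases applies.

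- *$N\ge4k$.* By (a), (b) and (1), her net payoff is at most
$$U+\frac{DN}{kq}-cN\le U-\frac{cN}2\le U-2kc.$$
- *All blocks are opened.* Then $N\ge2k$ and she has visited at most $N-k$ cells. Her net payoff is at most
$$U+\frac{D(N-k)}{kq}-cN.$$
By (1) this is decreasing in $N$, and at $N=2k$ it equals (2).
- *$N<4k$ and some block is unopened.* By (a), (c) and (1), her net payoff is at most
$$U-\Gamma+\frac{4k}q(D+\Gamma)\le U-2kc.$$

Each bound is at most (2). ∎

The two claims show that the profile is an NE.

**Credibility.** A complete transcript of Alice's test is accepted exactly when some keyed robot can produce it. Indeed, keyed robots always pass, and the values reported in an accepted transcript extend to a key that produces it.

We may therefore let Alice stop and play $\pi$ as soon as her transcript becomes impossible. This changes neither the play against keyed robots nor Bob's payoff from any robot.

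Suppose that $\pi$ is a best response to a fully mixed $y^\circ$. Let $r^\circ$ ignore its input, play $y^\circ$, and independently send a message from a distribution with full support. Against $r^\circ$, stopping and playing $\pi$ is optimal. This completes the proof of Theorem 4.1. ∎

### B.2 Proof of Proposition 4.4

Use the same construction, with $\Lambda L\tau$ in place of $\tau$ in (1). Keyed robots ignore their cues. Alice chooses each probe uniformly, and the local check compares $o(b)$ with the value of $o$ on the prescribed action.

Her final action after acceptance uses only the inputs and messages, so she still obtains (2). Her deviations reveal no more than before, so Claim B.2 stands.

In Claim B.1, let all companion runs use cues drawn from $\nu$. The reference action does not depend on the live answer, so $(a,\bar b)$ still has law $\rho^*$ given acceptance.

Since $\nu'\le\Lambda\nu$, the probability in (3) is at most $\Lambda$ times what it would be with a live cue drawn from $\nu$. In that experiment, give the live run an independent uniform probe. It distinguishes $b\ne\bar b$ with probability at least $1/L$. Lemma A.1 therefore yields (3) with right-hand side $3\Lambda Lp/k$.

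The rest of the proof of Theorem 4.1 is unchanged, as are Lemma 3.2 and the deduction of Theorem 4.2. ∎

## C Proof of Theorem 5.3 (Trust from Prompts)

Write $u^*_n=u_n(a^*,b^*)$ for $n=1,2$. Since $u_1^*>v_1$ and $V$ is continuous, there is a fully mixed $y$ with $V(y)<u_1^*$.

Take $q\ge\max\{16k^2,\binom{2k}k\}$ and fix a surjection from $\mathbb F$ onto the $k$-element subsets of $\{1,\dots,2k\}$. For $g\in R$, let $T(g)$ be the image of the coefficient of $X^{4k-1}$ in $g$. Label equal intervals of inputs by
$$(i,x,s)\in\mathbb Z_k\times\mathbb F\times\{1,\dots,2k\}.$$

**Strategies.** Bob draws independent uniform shares $g_i\in R$, with sum $g$. On the label $(i,x,s)$, his robot sends $(g_i,\,g_{i+1}(x))$. It plays $b^*$ if $s\notin T(g)$, and a fresh draw from $y$ otherwise.

Alice makes one run on a uniform input in each block, and this run is the record $Z_i$. The local check requires a well-formed message and, if $s\notin T(\hat g)$, the action $b^*$. After acceptance she chooses a uniform live input with $s\notin T(\hat g)$ and plays $a^*$. After rejection she chooses a fixed input and plays $\pi$. Against every keyed robot, the outcome is $(a^*,b^*)$.

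**Bob has no profitable deviation.** Fix any robot. Let the $Z_i'$ be independent copies of the records, and let $I$ be an independent uniform block. Given an accepted $Z$, the live run is distributed as $Z_I'$ conditioned on $s\notin T(\hat g)$, an event of probability $1/2$. By Lemma A.1,
$$\Pr(\text{accept and }b\ne b^*)\le6p/k.$$
Bob thus gets at most $p\,w(\pi)+(1-p)u_2^*+6\tau p/k\le u_2^*$.

**Alice has no profitable deviation.** For every key and live input, her expected base-game payoff is at most $u_1^*$. Histories with at least $k$ runs therefore give her at most $u_1^*-kc$, her equilibrium payoff.

Now consider a history of positive probability with fewer than $k$ runs, together with any choice of live input. Some block $l$ has not been visited. Choose $e\in R$ of degree exactly $4k-1$ that vanishes at every point $x$ used in her runs. Starting from any key consistent with the history, adding multiples of $e$ to $g_l$ leaves all observed messages unchanged. It can also make $T(g)$ any $k$-element set.

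Choose this set to contain the $s$-coordinates of all her runs and of her live input. Since $y$ is fully mixed, the resulting key gives the history positive likelihood. So with positive posterior probability the robot plays $y$ on her live input. Her expected base-game payoff is then strictly below $u_1^*$.

Up to labels, there are finitely many such histories and live inputs. The shortfall is therefore at least some $\gamma_0>0$ that does not depend on $c$. For $c\le\gamma_0/k$, stopping early is unprofitable, and the profile is an NE.

**Credibility.** Because $y$ is fully mixed, the accepted transcripts are exactly those that some keyed robot can produce. The argument at the end of Appendix B.1 applies.

**Generalised trust games.** Let $b^*$ be an optimal pure commitment for Bob, and let $a^*$ be Alice's best response, with ties broken in his favour. Both players get more than in every NE, so in particular $u_1^*>v_1$. Let $\pi$ be Alice's strategy in a perfect equilibrium of $\mathcal G$. Then $w(\pi)<u_2^*$, and $\pi$ is a best response to a fully mixed strategy. For small $c$, the equilibrium above has credible threats, and its payoffs $(u_1^*-kc,\,u_2^*)$ exceed those of every NE of $\mathcal G$. ∎
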